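\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\vr}{\varrho}

\title[Dividends under model uncertainty: a short proof]
{A Short Solution of a Brownian Dividend Problem Under Model Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

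\begin{abstract}
We give a short proof of the main theorem of Chakraborty, Cohen, and Young on optimal dividends for a Brownian surplus with entropy-penalized drift ambiguity. As in their work, the running reward is non-decreasing, vanishes at zero, and has a Lipschitz constant below the discount rate. The theorem says that a threshold strategy is optimal and that the value function is concave and is the unique $\calC^2$ solution of a variational inequality. We replace the gradient constraint in this inequality by a concavity constraint, which turns it into an ordinary differential equation without a free boundary. One use of the intermediate value theorem then gives the solution, together with its concavity, smooth pasting, and the bound on the threshold. Uniqueness holds among all $\calC^2$ solutions when the ambiguity parameter is positive. When it is zero, unrestricted uniqueness is false, and we prove uniqueness among solutions with bounded derivative.
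\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The question of how an insurer should pay out its surplus goes back to De Finetti \cite{DeF}. For diffusion models, Shreve, Lehoczky, and Gaver \cite{SLG}, Jeanblanc-Picqu\'e and Shiryaev \cite{JS}, and Asmussen and Taksar \cite{AT} found conditions under which it is best to pay everything above a fixed threshold. Saarinen \cite{Saa} recently gave conditions that are both necessary and sufficient. In these works, the Hamilton--Jacobi--Bellman variational inequality (HJB-VI) is a linear equation below the threshold, and one locates the threshold by means of fundamental solutions.

Chakraborty, Cohen, and Young \cite{CCY} let the insurer distrust the drift $m$ of its surplus $X_t=x+mt+\sigma W_t-D_t$, in which $D$ is the cumulative dividend. An adverse player may move the drift to $m+\sigma\xi_t$ through a change of measure $\Q$, at an entropy cost. The insurer maximizes
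\[
\inf_{\Q}\E^{\Q}\left[\int_{[0,\tau]}e^{-\vr t}\Big\{\Big(f(X_t)+\frac{\xi_t^2}{2\kappa}\Big)dt+dD_t\Big\}\right].
\]
Here, $\tau$ is the time of ruin, $\kappa$ is the ambiguity parameter, and $f$ is a non-decreasing reward with $f(0)=0$ and Lipschitz constant less than $\vr$. Their main result \cite[Theorem 3.1]{CCY} identifies the value with the smooth solution of an HJB-VI and exhibits an equilibrium in which the insurer uses a threshold.\footnote{All numbered references to \cite{CCY}, and all comparisons with it, concern the arXiv version of September 2021.}

The HJB-VI is now quadratic in the first derivative, and most of the work lies in constructing its solution. Following Cohen \cite{Coh}, the proof in \cite{CCY} shoots from the origin with an unknown slope and tracks the first point at which the slope falls to $1$. This requires a mollified equation, a continuity lemma for the moving point, estimates for small slopes, and an analysis of a critical slope. Concavity and the bound on the derivative are then proved separately. For related problems with state-dependent coefficients, which we do not treat, Cohen, Hening, and Sun \cite{CHS} and Chen, Park, and Wong \cite{CPW} take the threshold itself as the shooting parameter. One must then prove that the selected solution obeys the gradient constraint.

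In this paper, we change the equation so that these steps disappear. The HJB-VI has the form $[\phi''+H]\vee[1-\phi']=0$, with $H=H(x,\phi,\phi')$. We solve instead
\begin{equation}\label{eq:idea}
[\phi''+H]\vee\phi''=0,\qquad\text{that is,}\qquad \phi''=-H^+ .
\end{equation}
All solutions of \eqref{eq:idea} are concave and $\calC^2$. They are also global, because the quadratic term of $H$ is non-positive, so that $H^+$ grows at most linearly. We prescribe slope $1$ at a \emph{fixed} point, beyond which the solution is a line; concavity then gives $\phi'\ge1$ everywhere. The intermediate value theorem supplies a height at that point for which $\phi(0)=0$. The threshold is read off afterwards, as the first point at which $H\le0$.

Several ingredients come from earlier work. Our construction is still a shooting argument, and integrating toward the origin from a point of slope $1$ is as in \cite{CHS,CPW}. A sign constraint on the second derivative is familiar from Oberman's equation for convex envelopes \cite{Obe} and from dividend models with gambling; see Reppen, Rochet, and Soner \cite{RRS}. Our verification step is the standard It\^o argument, also used in \cite{CCY}, arranged as one identity. What we have not seen elsewhere is the use of \eqref{eq:idea} to remove the free boundary from the construction.

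Under the assumptions of \cite{CCY}, then, we
\begin{itemize}
\item obtain existence, concavity, smooth pasting, and the bounds on the threshold from one elementary argument (Proposition \ref{prop:exist});
\item deduce all three parts of \cite[Theorem 3.1]{CCY} without using any result of that paper, subject only to the correction in the next item (Theorem \ref{thm:main});
\item prove uniqueness for the HJB-VI with no growth condition when $\kappa>0$, and among solutions with bounded derivative when $\kappa=0$, in which case the unrestricted claim is false (Proposition \ref{prop:shape} and Remark \ref{rem:zero}).
\end{itemize}

Section \ref{sec:model} recalls the game. Section \ref{sec:solution} states the theorem, derives it from three propositions, and then proves them.

\section{The stochastic model}\label{sec:model}

Fix $m\in\R$, $\sigma>0$, $\vr>0$, and $\kappa\ge0$, and write $\R_+=[0,\infty)$ and $a^+=a\vee0$. Let $W$ be a standard Brownian motion on a filtered probability space $(\Omega,\calF,\F=\{\calF_t\}_{t\ge0},\PP)$.

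\begin{definition}[admissible strategies]
Let $x\ge0$. To an adapted, non-decreasing, right-continuous process $D$ with $D_0\ge D_{0^-}=0$, associate the surplus and the time of ruin
\[
X_t=x+mt+\sigma W_t-D_t,\qquad X_{0^-}=x,\qquad \tau=\inf\{t\ge0:X_t=0\}.
\]
The set $\calA(x)$ consists of those $D$ for which $D_t-D_{t^-}\le X_{t^-}$ for all $t\le\tau$. The set $\calQ(x)$ consists of the measures $\Q$ given by
\[
\frac{d\Q}{d\PP}\Big|_{\calF_t}=\exp\Big\{\int_0^t\xi_s\,dW_s-\frac12\int_0^t\xi_s^2\,ds\Big\},\qquad t\ge0,
\]
in which the \emph{kernel} $\xi$ is progressively measurable and satisfies
\begin{equation}\label{eq:novikov}
\E^{\PP}\Big[\int_0^\infty e^{-\vr s}\xi_s^2\,ds\Big]<\infty,\qquad
\E^{\PP}\Big[e^{\frac12\int_0^t\xi_s^2ds}\Big]<\infty\quad\text{for all }t\ge0.
\end{equation}
\end{definition}

For $D\in\calA(x)$, the surplus cannot jump across zero. Hence, $X\ge0$ up to time $\tau$, and $X_\tau=0$ if $\tau<\infty$. By Girsanov's theorem, $W^{\Q}_t=W_t-\int_0^t\xi_s\,ds$ is a $\Q$-Brownian motion, and
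\begin{equation}\label{eq:XQ}
dX_t=(m+\sigma\xi_t)\,dt+\sigma\,dW_t^{\Q}-dD_t .
\end{equation}

\medskip
\noindent\textbf{The payoff function.}
Given a running reward $f:\R_+\to\R_+$, set
\[
R_t=\int_{[0,t]}e^{-\vr s}\Big\{\Big(f(X_s)+\frac{\xi_s^2}{2\kappa}\Big)ds+dD_s\Big\},\qquad t\le\tau .
\]
As in \cite[(2.7) and (2.9)]{CCY}, the payoff and the value function are
\begin{equation}\label{eq:value}
J(x,D,\Q)=\E^{\Q}[R_\tau],\qquad V(x)=\sup_{D\in\calA(x)}\ \inf_{\Q\in\calQ(x)}J(x,D,\Q).
\end{equation}
Because $J$ is the increasing limit of $\E^{\Q}[R_{\tau\wedge T}]$ as $T\to\infty$, only the restrictions of $\Q$ to the $\sigma$-fields $\calF_T$ matter. The case $\kappa=0$ is the risk-neutral problem. There, $\calQ(x)=\{\PP\}$, $\xi\equiv0$, and every term with $\kappa$ in its denominator is read as $0$. With this convention, the arguments below apply to all $\kappa\ge0$.

\section{Solution of the stochastic game}\label{sec:solution}

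\subsection{Threshold strategies}

For $b\ge0$, the \emph{$b$-threshold strategy} is given by Skorokhod's formula
\[
D^b_t=\max_{0\le s\le t}\,(x+ms+\sigma W_s-b)^+ .
\]
It pays $(x-b)^+$ at time $0$. From then on, it is continuous, keeps $X\le b$, and increases only when $X=b$. In particular, $D^b\in\calA(x)$. We call $D^b$ \emph{optimal} if $\inf_{\Q\in\calQ(x)}J(x,D^b,\Q)=V(x)$ for all $x\ge0$.

\subsection{The HJB variational inequality and the value function}

Let
\[
H(x,y,z)=\frac{2}{\sigma^2}\Big(mz-\frac12\sigma^2\kappa z^2-\vr y+f(x)\Big),
\qquad H_\phi(x)=H\big(x,\phi(x),\phi'(x)\big).
\]
The HJB-VI of the game is
\begin{equation}\label{HJB}\tag{HJB}
\big[\phi''+H_\phi\big]\vee\big[1-\phi'\big]=0\ \text{ on }(0,\infty),\qquad \phi(0)=0,
\end{equation}
and the free-boundary problem with threshold $\beta\in\R_+$ is
\begin{equation}\label{eq:FB}
\phi''+H_\phi=0\ \text{ on }[0,\beta),\qquad \phi'=1\ \text{ on }[\beta,\infty),\qquad \phi(0)=0.
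\end{equation}
If $\beta>0$, the first equation in \eqref{eq:FB} extends to $x=\beta$ for $\phi\in\calC^2(\R_+)$; if $\beta=0$, it is void.

Given $\phi\in\calC^2(\R_+)$ and $D\in\calA(x)$, the candidate response of the adverse player is
\begin{equation}\label{eq:xi}
\xi^\phi_t=-\kappa\sigma\phi'(X_t)\ \text{ for }t<\tau,\qquad \xi^\phi_t=0\ \text{ for }t\ge\tau .
\end{equation}
If $\phi'$ is bounded, then so is $\xi^\phi$; thus, \eqref{eq:novikov} holds, and we write $\Q^\phi\in\calQ(x)$ for the resulting measure. As in \cite[(3.4)]{CCY}, this is a feedback rule: in $J(x,D,\Q^\phi)$, the kernel is evaluated along the surplus that $D$ generates.

We impose the following hypothesis, which is \cite[Assumption 3.1]{CCY}.

\begin{assumption}\label{as:f}
The reward $f:\R_+\to\R_+$ is non-decreasing, $f(0)=0$, and there is $\delta>0$ such that $|f(x)-f(y)|\le(\vr-\delta)|x-y|$ for all $x,y\ge0$.
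\end{assumption}

The Lipschitz bound enters through one immediate consequence: for every $z\in\R$,
\begin{equation}\label{eq:mono}
H(x_2,y_2,z)\le H(x_1,y_1,z)-\frac{2\delta}{\sigma^2}(x_2-x_1)
\qquad\text{whenever }\ y_2-y_1\ge x_2-x_1\ge0 .
\end{equation}

\begin{theorem}[Chakraborty, Cohen, and Young]\label{thm:main}
Under Assumption \ref{as:f}, the following statements hold for every $\kappa\ge0$.
\begin{enumerate}
\item[(1)] $V$ is concave, belongs to $\calC^2(\R_+)$, solves \eqref{HJB}, and solves \eqref{eq:FB} for some $\beta=\beta_\kappa$. If $\kappa>0$, it is the only $\calC^2(\R_+)$ solution of \eqref{HJB}. If $\kappa=0$, it is the only one with bounded derivative.

\item[(2)] $V$ solves \eqref{eq:FB} for no other $\beta$, and $D^{\beta_\kappa}$ is the only optimal threshold strategy. If $2m\le\sigma^2\kappa$, then $\beta_\kappa=0$. Otherwise, $0<\beta_\kappa\le(m-\frac12\sigma^2\kappa)/\delta\le m/\delta$.

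\item[(3)] The kernel $\xi^V$ is bounded and satisfies \eqref{eq:novikov}. The strategy $D^{\beta_\kappa}$ and the feedback response $\Q^V$ form a Stackelberg equilibrium: for all $x\ge0$,
\begin{equation}\label{eq:equil}
V(x)=J(x,D^{\beta_\kappa},\Q^V)=\inf_{\Q\in\calQ(x)}J(x,D^{\beta_\kappa},\Q)=\sup_{D\in\calA(x)}J(x,D,\Q^V).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:zero}
The bounded derivative in part (1) appears in \cite[Proposition 3.3]{CCY}, but not in the statement of \cite[Theorem 3.1]{CCY}. When $\kappa=0$, some such restriction is necessary. Indeed, take $f\equiv0$, and let $r_-<0<r_+$ be the roots of $\frac12\sigma^2r^2+mr-\vr=0$. For every $C\ge1/r_+$, the function $\phi(x)=C(e^{r_+x}-e^{r_-x})$ satisfies $\phi(0)=0$, $\phi''+H_\phi=0$, and $\phi'>1$, so it solves \eqref{HJB}.
\end{remark}

The theorem rests on three propositions, which we prove in Section \ref{sec:proofs}. Assumption \ref{as:f} is in force in all of them.

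\begin{proposition}\label{prop:exist}
Let $c=(m-\frac12\sigma^2\kappa)^+$. There exist $\beta\in[0,c/\delta]$ and a concave $\phi\in\calC^2(\R_+)$ with $\phi(0)=0$ such that
\begin{equation}\label{eq:strict}
\begin{cases}
\phi''+H_\phi=0\quad\text{and}\quad\phi'>1&\text{on }[0,\beta),\\
\phi''+H_\phi<0\quad\text{and}\quad\phi'=1&\text{on }(\beta,\infty).
\end{cases}
\end{equation}
Moreover, $\beta>0$ if $c>0$.
\end{proposition}

\begin{proposition}\label{prop:verify}
Let $\phi\in\calC^2(\R_+)$ solve both \eqref{HJB} and \eqref{eq:FB}, the latter for some $\beta\in\R_+$. Then, $\phi'$ is bounded, and for all $x\ge0$, $D\in\calA(x)$, and $\Q\in\calQ(x)$,
\begin{equation}\label{eq:saddle}
J(x,D,\Q^\phi)\le\phi(x)\le J(x,D^\beta,\Q).
\end{equation}
If \eqref{eq:strict} holds as well, then the first inequality is strict for $D=D^b$ and $x=b\vee\beta$ whenever $b\ne\beta$.
\end{proposition}

\begin{proposition}\label{prop:shape}
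Let $\phi\in\calC^2(\R_+)$ solve \eqref{HJB}, and suppose that $\kappa>0$ or that $\phi'$ is bounded. Then, $\phi$ solves \eqref{eq:FB} for some $\beta\in\R_+$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For any $\phi$ and $\beta$ as in Proposition \ref{prop:verify}, \eqref{eq:saddle} and \eqref{eq:value} give
\begin{equation}\label{eq:chain}
\phi(x)\le\inf_{\Q\in\calQ(x)}J(x,D^\beta,\Q)\le V(x)\le\sup_{D\in\calA(x)}J(x,D,\Q^\phi)\le\phi(x),
\end{equation}
so $\phi=V$. By continuity, the function in Proposition \ref{prop:exist} solves \eqref{HJB} and \eqref{eq:FB}; hence, it equals $V$. Call its threshold $\beta_\kappa$. Every solution covered by Proposition \ref{prop:shape} equals $V$ for the same reason. This proves (1).

Because $V'$ is bounded, so is $\xi^V$. Equation \eqref{eq:equil} follows from \eqref{eq:chain} and from \eqref{eq:saddle} with $(D,\Q)=(D^{\beta_\kappa},\Q^V)$. This proves (3).

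If $V$ solves \eqref{eq:FB} with threshold $b$, then the two strict inequalities in \eqref{eq:strict} force $b\ge\beta_\kappa$ and $b\le\beta_\kappa$, respectively. The strategy $D^{\beta_\kappa}$ is optimal by \eqref{eq:equil}, and no other $D^b$ is optimal by the last claim of Proposition \ref{prop:verify}. The bounds on $\beta_\kappa$ are those of Proposition \ref{prop:exist}. This proves (2).
\end{proof}

\subsection{Proofs of Propositions \ref{prop:exist}--\ref{prop:shape}}\label{sec:proofs}

We use the Picard--Lindel\"of theorem in its usual global form; see, for example, Teschl \cite[Chapter 2]{Tes}. Suppose that $G:\R_+\times\R^2\to\R$ is locally Lipschitz and that $|G(x,y,z)|\le K(1+x+|y|+|z|)$ for some constant $K$. Then, given a value and a slope at a point of an interval $I\subseteq\R_+$, the equation $\phi''=G(x,\phi,\phi')$ has exactly one $\calC^2$ solution on $I$ with these data, and its value at each point depends continuously on the data.

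\begin{proof}[Proof of Proposition \ref{prop:exist}]
The function $H^+$ is locally Lipschitz, and $\kappa\ge0$ implies $0\le H^+(x,y,z)\le\frac{2}{\sigma^2}(|mz|+\vr|y|+\vr x)$. Thus, the theorem just quoted applies to
\begin{equation}\label{eq:ODE}
\phi''(x)=-H^+\big(x,\phi(x),\phi'(x)\big).
\end{equation}
Every solution of \eqref{eq:ODE} is concave, and a line $\ell$ solves it on any interval on which $H_\ell\le0$.

\medskip
\noindent\emph{Step 1: The boundary condition.}
Set $L=c/\delta$. For $s\in[0,c/\vr]$, let $\phi_s$ be the solution of \eqref{eq:ODE} on $\R_+$ with $\phi_s(L)=L+s$ and $\phi_s'(L)=1$. Its tangent at $L$ is the line $x+s$. By \eqref{eq:mono} and $f(0)=0$,
\begin{equation}\label{eq:line}
H(x,x+s,1)\le\frac{2}{\sigma^2}\,(c-\vr s-\delta x),\qquad x\ge0 .
\end{equation}
The right side is non-positive for $x\ge L$, so uniqueness gives $\phi_s(x)=x+s$ on $[L,\infty)$. For $s=c/\vr$, the same argument applies on all of $\R_+$, so $\phi_{c/\vr}(0)=c/\vr\ge0$. For $s=0$, we have $\phi_0(0)\le0$, because a concave function lies below its tangent. By the intermediate value theorem, $\phi_s(0)=0$ for some $s\in[0,c/\vr]$. Let $\phi$ be this solution. It is concave and $\phi'=1$ on $[L,\infty)$, so $\phi'\ge1$ on $\R_+$.

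\medskip
\noindent\emph{Step 2: The threshold.}
By \eqref{eq:line}, $H_\phi(L)\le0$, so
\[
\beta:=\min\{x\ge0:H_\phi(x)\le0\}
\]
exists and is at most $L$. Let $\ell$ be the tangent to $\phi$ at $\beta$. Its slope is at least $1$, so \eqref{eq:mono} gives $H_\ell(x)<H_\phi(\beta)\le0$ for $x>\beta$. Hence, $\ell$ solves \eqref{eq:ODE} on $[\beta,\infty)$, and $\phi=\ell$ there by uniqueness. The slope of $\ell$ is, therefore, $\phi'(L)=1$, and the second line of \eqref{eq:strict} follows. On $[0,\beta)$, we have $H_\phi>0$, so $\phi''=-H_\phi<0$ and $\phi'>\phi'(\beta)=1$. This is the first line of \eqref{eq:strict}.

Finally, if $\beta=0$, then $\phi'(0)=1$ and $0\ge H_\phi(0)=\frac{2}{\sigma^2}(m-\frac12\sigma^2\kappa)$, so $c=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:verify}]
The derivative $\phi'$ is continuous and eventually constant, hence bounded. Also, $\phi$ is increasing and non-negative, because $\phi'\ge1$ and $\phi(0)=0$. Fix $D\in\calA(x)$, with continuous part $D^{\mathrm c}$, and fix $\Q\in\calQ(x)$, with kernel $\xi$. Completing the square gives
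\[
\frac{\sigma^2}{2}\phi''+(m+\sigma\xi)\phi'-\vr\phi+f+\frac{\xi^2}{2\kappa}
=\frac{\sigma^2}{2}\big(\phi''+H_\phi\big)+\frac{(\xi+\kappa\sigma\phi')^2}{2\kappa}.
\]
It\^o's formula and \eqref{eq:XQ}, therefore, yield, for finite $t\le\tau$,
\begin{equation}\label{eq:ito}
e^{-\vr t}\phi(X_t)+R_t+A_t=\phi(x)+B_t+\sigma\int_0^te^{-\vr s}\phi'(X_s)\,dW^{\Q}_s,
\end{equation}
in which
\begin{align*}
A_t&=-\frac{\sigma^2}{2}\int_0^te^{-\vr s}(\phi''+H_\phi)(X_s)\,ds
+\int_0^te^{-\vr s}\big(\phi'(X_s)-1\big)\,dD^{\mathrm c}_s\\
&\qquad+\sum_{0\le s\le t}e^{-\vr s}\int_{X_s}^{X_{s^-}}\big(\phi'(u)-1\big)\,du,\\
B_t&=\int_0^te^{-\vr s}\,\frac{(\xi_s+\kappa\sigma\phi'(X_s))^2}{2\kappa}\,ds .
\end{align*}
By \eqref{HJB}, each of the three terms of $A$ is non-negative and non-decreasing in $t$. The stochastic integral in \eqref{eq:ito} has a bounded integrand, and all the other terms are non-negative. We may, thus, take $\Q$-expectations at $t=\tau\wedge T$ for $T<\infty$, and the stochastic integral contributes zero.

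First, let $\Q=\Q^\phi$, so that $B=0$. Dropping the first term of \eqref{eq:ito} and letting $T\to\infty$, we obtain by monotone convergence
\begin{equation}\label{eq:gap}
J(x,D,\Q^\phi)+\E^{\Q^\phi}[A_\tau]\le\phi(x),
\end{equation}
which implies the first inequality in \eqref{eq:saddle}.

Next, let $D=D^\beta$, with $\Q$ arbitrary. The last two terms of $A$ vanish because $\phi'=1$ on $[\beta,\infty)$. So does the first: if $\beta>0$, then $X$ stays in $[0,\beta]$, where $\phi''+H_\phi=0$, and if $\beta=0$, then $\tau=0$. Furthermore, $\phi(X_{\tau\wedge T})$ is zero if $\tau\le T$ and is at most $\phi(\beta)$ otherwise. Since $B\ge0$, \eqref{eq:ito} gives
\[
\phi(x)\le e^{-\vr T}\phi(\beta)+J(x,D^\beta,\Q).
\]
Letting $T\to\infty$ proves the second inequality in \eqref{eq:saddle}.

Lastly, assume \eqref{eq:strict}, and let $D=D^b$ and $x=b\vee\beta$. If $b<\beta$, the initial payment gives $A_\tau\ge\int_b^\beta(\phi'(u)-1)\,du>0$. If $b>\beta$, then $X$ is continuous and starts at $b$, so it spends a positive time above $\beta$ before ruin, and the first term of $A_\tau$ is positive. In both cases, \eqref{eq:gap} gives $J(x,D^b,\Q^\phi)<\phi(x)$.
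\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:shape}]
By \eqref{HJB}, $\phi'\ge1$ on $\R_+$, and $\phi''=-H_\phi$ on the closure of the open set $U=\{x>0:\phi'(x)>1\}$. If $U$ is empty, take $\beta=0$. Otherwise, let $(p,q)$ be any connected component of $U$. It suffices to show that $q<\infty$ and $p=0$, for then $U=(0,q)$, and \eqref{eq:FB} holds with $\beta=q$.

Suppose that $q=\infty$. Because $\phi(x)\ge x$, inequality \eqref{eq:mono} with $x_1=y_1=0$ gives
\[
\phi''(x)\ge\kappa\,\phi'(x)^2-\frac{2m}{\sigma^2}\,\phi'(x)+\frac{2\delta}{\sigma^2}\,x,\qquad x>p .
\]
It follows that $\phi''\ge\varepsilon(\phi')^2$ for some $\varepsilon>0$ and all large $x$. Indeed, if $\phi'$ is bounded, take $\varepsilon=1$; if $\kappa>0$, take $\varepsilon=\kappa/2$, and note that $\frac\kappa2z^2-\frac{2m}{\sigma^2}z$ is bounded below. Then, $(1/\phi')'\le-\varepsilon$ for all large $x$, which is impossible for the positive function $1/\phi'$.

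Hence, $q<\infty$, and $\phi'(q)=1$ and $\phi''(q)\le0$. If $p>0$, then also $\phi'(p)=1$ and $\phi''(p)\ge0$, so that $H_\phi(p)\le0\le H_\phi(q)$. But \eqref{eq:mono} with $z=1$ gives $H_\phi(q)<H_\phi(p)$. Therefore, $p=0$.
\end{proof}

\end{document}
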